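# Finding Subgroups When the Regression Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subgroup regression lets the coefficients of $p$ primary predictors vary linearly with $q$ auxiliary predictors, and defines subgroups by clustering these coefficients. Its theory proceeds by first estimating the coefficient matrix. We ask how well the subjects can be grouped when $p$ exceeds the sample size $n$ and the matrix is dense along the primary predictors, so that it cannot be estimated. For Gaussian designs and a fixed number of groups, we determine the minimax excess $K$-means risk of the grouping, up to constants, for every known, well-conditioned covariance of the primary predictors. With $s$ active auxiliary predictors and isotropic primary predictors, the rate is $\{s\log(eq/s)/n\}^{1/2}$. It does not involve $p$, and it is attained without observing the primary predictors. When the covariance has a spread spectrum, there is an additional term $\min\{(sp)^{1/2}/n,\,(p/n^2)^{1/3}\}$, and consistent grouping is possible exactly when $n\gg s\log(eq/s)+p^{1/2}$. We also show that the grouping can be learned at a faster rate than the metric that defines it.

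*Key words and phrases:* High-dimensional regression; $K$-means clustering; Minimax rate; Quadratic functional; Subgroup analysis.

## 1. Introduction

A subgroup analysis has two outputs: a rule that says which subjects belong together, and a regression coefficient for each group. The two are usually obtained together, by estimating subject-specific coefficients and clustering them. When a response depends weakly on a very large number of predictors, as may happen with images or genotypes, the coefficients are out of reach. It is then natural to ask whether the groups are out of reach too.

Our starting point is the model of Jiang et al. (2023). A subject with auxiliary predictors $Z\in\mathbb R^q$ has coefficient vector $\Theta Z$ on the primary predictors $X\in\mathbb R^p$, and the subgroups are the $K$-means clusters of $\Theta Z$. Those authors estimate a sparse $\Theta$ and cluster $\widehat\Theta Z$. Their bound for the centers has leading term $\{b_1^2\log(pq)/n\}^{1/4}$, where $b_1$ is at least the number of nonzero coefficients. It is uninformative once a single column is dense and $p\ge n$. The partition of the subjects, however, depends on $\Theta$ only through the $q\times q$ matrix $\Theta^\top\Theta$. How many subjects are needed to learn this partition?

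Three lines of research bear on the question. The first clusters estimated effects. Kim, Kim and Kennedy (2024) developed plug-in and bias-corrected versions of $K$-means, with guarantees that require consistent estimates of the regression functions. The second estimates summaries of a parameter that is itself not estimable. Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that the signal strength of one regression can be estimated when $n\gg p^{1/2}$ and the design covariance is known. Cai and Zhang (2018) found the optimal rates for the right singular space of a low-rank $p\times q$ matrix in additive noise. With singular values of order one and noise variance $1/n$, their necessary and sufficient condition for consistency is $n\gg q+(pq)^{1/2}$. Cao, Liang and Valiant (2023) and Zhang et al. (2026) studied such one-sided recovery in matrix completion. The third line uses second moments. Principal Hessian directions (Li, 1992) recover a subspace from a weighted covariance of Gaussian predictors, and Paré et al. (2010) used unequal response variances to detect interactions with unmeasured variables.

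We answer the question by a minimax rate that is sharp for each individual covariance $\Sigma$ of $X$, with no logarithmic gap. The method combines two sources of information. The conditional variance of the response reveals $\Theta^\top\Sigma\Theta$ at a cost free of $p$. This is the wrong metric, but it identifies the directions in which an optimal partition can cut. The primary predictors are used only to correct the metric in those directions.

The result differs from the earlier work in several ways. First, it needs no consistent pilot estimator, row sparsity, low rank, margin condition or uniqueness of the centers. Second, without any sparsity the sample size requirement is at most $q+p^{1/2}$, against the benchmark $q+(pq)^{1/2}$ for one-sided recovery in additive noise. Third, the optimal rate contains a cube-root term $(p/n^2)^{1/3}$. We show that this cannot be obtained by inserting an estimator of $\Theta^\top\Theta$ into the usual operator-norm perturbation bound, because every estimator can have error of order $(p/n^2)^{1/4}$.

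Section 2 sets up the problem and Section 3 constructs the estimator. Section 4 states the matching bounds, Section 5 evaluates them in examples, and Section 6 discusses their scope. All proofs are in the Supplementary Materials below.

## 2. Model and Clustering Formulation

### 2.1 Model

We observe $n\ge3$ independent copies of $(X,Z,Y)$, where
$$
Y=\alpha(Z)^\top X+\epsilon,\qquad \alpha(z)=\theta+\Theta z,\qquad \Theta\in\mathbb R^{p\times q}. \tag{2.1}
$$
This is the model of Jiang et al. (2023), with the baseline column $\theta$ written separately. As in their theory, $X$, $Z$ and $\epsilon$ are independent and $\mathbb E\epsilon=0$. We take $Z\sim \mathcal N(0,I_q)$ throughout. Put
$$
\Sigma=\mathbb E(XX^\top),\qquad A=\Sigma^{-1},\qquad W=\Sigma^{-1/2}X,\qquad B=\Sigma^{1/2}\Theta,
$$
and define the two Gram matrices
$$
M=\Theta^\top\Theta=B^\top AB,\qquad N=\Theta^\top\Sigma\Theta=B^\top B .
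$$
For $1\le s\le q$, let $\mathcal F_s$ be the set of $(\theta,\Theta)$ such that $\theta^\top\Sigma\theta\le1$, $\operatorname{tr}N\le1$, and $\Theta$ has at most $s$ nonzero columns. The first two constraints bound the second moment of the signal. The rows are unrestricted, and $s=q$ is allowed.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle H,H'\rangle=\operatorname{tr}(H^\top H')$.

### 2.2 Excess risk of a grouping

Fix the number of groups $G\ge2$. A *rule* is a measurable map $f:\mathbb R^q\to\{1,\ldots,G\}$. Its risk is the within-group variance of the true coefficients,
$$
\mathbb E\big\|\alpha(Z)-\mathbb E\{\alpha(Z)\mid f(Z)\}\big\|^2=\operatorname{tr}M-\langle M,V_f\rangle,\qquad V_f=\operatorname{Cov}\big[\mathbb E\{Z\mid f(Z)\}\big].
$$
The minimum over $f$ is the optimal $K$-means value of $\alpha(Z)$. For $H\succeq0$, define
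$$
h(H)=\sup_f\,\langle H,V_f\rangle,\qquad \mathcal E(f;H)=h(H)-\langle H,V_f\rangle .
$$
Our loss is the excess risk $\mathcal E(f;M)$, which lies in $[0,1]$ when $\operatorname{tr}M\le 1$. It evaluates the grouping against the true coefficients, without asking the analyst to report the centers.

For $H\ne0$, we call $f$ *$H$-optimal* if it assigns $H^{1/2}z$ to the nearest point of an optimal set of $G$ centers for $H^{1/2}Z$. Such centers exist and are distinct, their cells have positive probability, and each center is the mean of its cell (Graf and Luschgy, 2000, Theorems 4.1 and 4.12). An $H$-optimal rule attains $h(H)$.

Every $V_f$ satisfies $0\preceq V_f\preceq I$ and has rank at most $G-1$. The family of these matrices is closed under orthogonal conjugation. Consequently, with eigenvalues $\lambda_j$ in decreasing order,
$$
|h(H)-h(H')|\le G\max_j|\lambda_j(H)-\lambda_j(H')|,\qquad |\mathcal E(f;H)-\mathcal E(f;H')|\le2G\|H-H'\|. \tag{2.2}
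$$

## 3. Estimation

### 3.1 Moment analysis

Since $\mathbb E(Y^2\mid Z)=\alpha(Z)^\top\Sigma\alpha(Z)+\mathbb E\epsilon^2$, the Gaussian moment formulas give
$$
\mathbb E\{Y^2(ZZ^\top-I)\}=2N,\qquad \mathbb E(YWZ^\top)=B. \tag{3.1}
$$
The first moment does not involve $X$. For any scalar $\bar a$,
$$
M=\bar aN+B^\top(A-\bar aI)B,
$$
so only the anisotropic part of $A$ requires the primary predictors. We estimate that part by a product of independent estimates of $B$, dropping some coordinates to balance bias and variance as in quadratic functional estimation (Donoho and Nussbaum, 1990).

The next proposition shows that we need not estimate $M$ equally well in all directions.

**Proposition 1.** *There is a constant $C_G$, depending only on $G$, such that every $H$-optimal rule satisfies $V_f\preceq C_GH/\|H\|$.*

Tarpey, Li and Flury (1995) proved that optimal Gaussian centers span a leading principal subspace. Proposition 1 is a quantitative, dimension-free companion to their theorem. When $\Sigma$ is well conditioned, $M$ and $N$ are comparable, so it suffices to estimate $M$ after weighting both sides by $(N/\|N\|)^{1/2}$.

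### 3.2 Algorithm

Suppose $I\preceq\Sigma\preceq\kappa I$. Let $a_1\ge\cdots\ge a_p$ be the eigenvalues of $A$, and let $\bar a$ be their median. Put
$$
d=s\log(eq/s),\qquad r=(d/n)^{1/2},\qquad \tau=1/r.
$$
Take three disjoint subsamples $I_0,I_1,I_2$, each of size $n_0=\lfloor n/3\rfloor$.

**Step 1:** Compute
$$
\widetilde N=\frac1{2n_0}\sum_{i\in I_0}\min(Y_i^2,\tau)(Z_iZ_i^\top-I).
$$
Let $\|H\|_{(2s)}$ be the maximum of $|u^\top Hu|$ over unit vectors with at most $2s$ nonzero entries. Choose $\widehat N$ to minimize $\|\widetilde N-H\|_{(2s)}$ over matrices $H\succeq0$ with $\operatorname{tr}H\le1$ and at most $s$ nonzero rows. If $\widehat N=0$, return a constant rule.

**Step 2:** Set
$$
\widehat\lambda=\|\widehat N\|,\qquad T=(\widehat N/\widehat\lambda)^{1/2},\qquad \widehat k=\lceil\operatorname{tr}T^2\rceil,\qquad \widehat m=\lceil n^2/\widehat k^3\rceil .
$$
Obtain $D$ from $A-\bar aI$ by replacing the eigenvalues with index $\widehat m<j\le p-\widehat m$ by zero.

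**Step 3:** Let $[y]_\tau$ denote $y$ clipped to $[-\tau,\tau]$. Compute
$$
\widehat B_l=\frac1{n_0}\sum_{i\in I_l}[Y_i]_\tau W_iZ_i^\top\quad(l=1,2),\qquad \widetilde M=\bar a\widehat N+\widehat B_1^\top D\widehat B_2 .
$$

**Step 4:** Choose $\widehat M$ to minimize $\|T(H-\widetilde M)T\|$ over symmetric $H$ with $\widehat N/(2\kappa)\preceq H\preceq2\widehat N$.

**Step 5:** Return an $\widehat M$-optimal rule $\widehat f$.

Ties are broken measurably. When $\Sigma=I$, we have $D=0$ and $\widehat M=\widehat N$, so the algorithm never uses the $X_i$.

## 4. Minimax Theory

### 4.1 Upper bound

In addition to the model of Section 2.1, we use the following conditions.

(A1) The sub-Gaussian norms of $\epsilon$, and of $u^\top W$ for every unit vector $u$, are at most $\sigma_0$.

(A2) The matrix $\Sigma$ is known, and $I\preceq\Sigma\preceq\kappa I$.

Condition (A1) permits an intercept in $X$ and an unknown noise distribution. Condition (A2) bounds the condition number, and the lower bound $I$ only fixes the scale.

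The rate depends on $\Sigma$ through the spread of its spectrum. Let $\gamma_j=a_j-a_{p+1-j}$ for $j\le p/2$, and $\gamma_j=0$ for $j>p/2$. This sequence is nonincreasing and lies in $[0,1]$. Define
$$
\omega(m)=\Big(\frac1m\sum_{j=1}^m\gamma_j^2\Big)^{1/2},\qquad 
\rho=\max_{k\in\{1,\ldots,s\}}\ \frac1k\,\omega\Big(\Big\lceil\frac{n^2}{k^3}\Big\rceil\Big). \tag{4.1}
$$

**Theorem 1.** *Under (A1) and (A2), there is a constant $C=C(G,\kappa,\sigma_0)$ such that*
$$
\sup_{\mathcal F_s}\ \mathbb E\,\mathcal E(\widehat f;M)\le C\min(1,\,r+\rho).
$$

Two consequences follow. First, suppose subjects are compared by the $L_2$ distance between their regression functions, so that the relevant Gram matrix is $N$. Applying Theorem 1 with $W$ in place of $X$ shows that an $\widehat N$-optimal rule has excess risk $O(r)$. This requires neither (A2) nor any observation of $X$.

Second, for $G=2$ the theorem also controls membership errors. The optimal and estimated rules split at zero along leading eigenvectors of $M$ and $\widehat M$. If these make an acute angle $\varphi$, the rules disagree with probability $\varphi/\pi$, up to relabeling. The excess risk is at least $(2/\pi)\{\lambda_1(M)-\lambda_2(M)\}\sin^2\varphi$. Hence the expected disagreement is at most $C[(r+\rho)/\{\lambda_1(M)-\lambda_2(M)\}]^{1/2}$.

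### 4.2 Lower bounds

For the converse we consider the following conditions.

(B1) $X\sim\mathcal N(0,\Sigma)$, $\epsilon\sim\mathcal N(0,1)$, and $p\ge n$.

(B2) $\gamma_{\lceil p/4\rceil}\ge\gamma_0$ for a constant $\gamma_0>0$.

Under (B1), the centers cannot be estimated consistently. Already for $G=2$ and one active column, this would amount to estimating, up to sign, a dense regression vector of length $p\ge n$. Condition (B2) says that the spectrum has a nonvanishing interquartile range. It is not needed for our main result.

**Theorem 2.** *Under (A2) and (B1), if $G\le s\le q$, then*
$$
\inf_{\widetilde f}\ \sup_{\mathcal F_s}\ \mathbb E\,\mathcal E(\widetilde f;M)\ \asymp\ \min(1,\,r+\rho).
$$
*The infimum is over all data-dependent rules, and the constants depend only on $G$ and $\kappa$.*

The covariance is fixed in Theorem 2, so (4.1) describes the difficulty of each design separately. The index $k$ counts the directions that compete for the partition. If $k$ directions have equal strength under $N$, each has strength at most $1/k$, and the conditional variance cannot rank them. Under (B2), ranking them with the help of $X$ has error of order $(kp)^{1/2}/n$. The loss is the smaller of these two quantities, and it is largest at $k\asymp(n^2/p)^{1/3}$.

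**Theorem 3.** *Assume (A2), (B1) and (B2), with $p\le n^2$ and $s\ge n/p^{1/2}+3$. There are constants $c,n_1>0$, depending only on $\gamma_0$, such that for $n\ge n_1$,*
$$
\inf_{M'}\ \sup_{\mathcal F_s}\ \mathbb E\|M'-M\|\ge c\,(p/n^2)^{1/4},
$$
*where the infimum is over all estimators $M'$.*

Thus the perturbation bound in (2.2) cannot deliver the cube-root rate in this range, whichever estimator of $M$ is used.

## 5. Examples

We assume the conditions of Theorem 2. All rates below are capped at one.

### 5.1 Isotropic and nearly isotropic designs

If $\Sigma-I$ has rank $l$, then $\omega(m)\le(l/m)^{1/2}$ and $\rho\le(sl)^{1/2}/n$. For $l\le n$, the minimax rate is therefore $r$, however large $p$ is. If instead $\gamma_j\asymp j^{-\nu}$ for $j\le p/2$, with $\nu>0$ and $p\ge n^2$, then (4.1) gives the rate $r+n^{-2\nu}$.

### 5.2 Spread spectra

Condition (B2) holds for large $p$ for a rescaled first-order autoregressive covariance with fixed nonzero correlation. Under (B2), $\omega(m)\asymp\min\{1,(p/m)^{1/2}\}$, so the $k$th term in (4.1) has order $\min\{1/k,(kp)^{1/2}/n\}$. The minimax rate is
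$$
\sqrt{\frac{s\log(eq/s)}n}+\min\Big\{\frac{\sqrt{sp}}n,\ \Big(\frac p{n^2}\Big)^{1/3}\Big\}.
$$
It tends to zero if and only if $n\gg s\log(eq/s)+p^{1/2}$. For instance, $p=n^{3/2}$ and $s=q$ give three regimes.

| Number of auxiliary predictors | Minimax excess risk |
|---|---|
| $G\le q\le n^{1/6}$ | $q^{1/2}n^{-1/4}$ |
| $n^{1/6}\le q\le n^{2/3}$ | $n^{-1/6}$ |
| $n^{2/3}\le q\le n$ | $(q/n)^{1/2}$ |

In the middle regime, further auxiliary predictors do not change the rate. For $n^{1/4}+3\le q\le n^{2/3}$, the grouping is learned at rate $n^{-1/6}$, while $M$ cannot be estimated faster than $n^{-1/8}$. The grouping remains consistent for all $q=o(n)$, although $n\gg(pq)^{1/2}$ fails from $q=n^{1/2}$ onward.

## 6. Discussion

In subgroup regression, membership can be learned from far fewer subjects than the group coefficients require. The primary predictors affect the minimax rate only through the anisotropy of their covariance, and (4.1) quantifies that effect up to constants.

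The results have several limits. Normality of $Z$ is used in (3.1) and in the geometry of the partition, and some restriction on $Z$ is needed to dispense with $X$. For example, if $Z$ consists of independent signs, $X$ is symmetric, $\theta=0$ and one column is active, then the law of $(Y,Z)$ does not reveal which column it is. We have not determined the sharp dependence on $G$ and $\kappa$, or the rate for the Euclidean metric when $\Sigma$ is unknown. The guarantees also concern exact optimizers. Step 4 is a semidefinite program, and so is Step 1 when $s=q$, but for $s<q$ Step 1 searches over supports. Step 5 is a Gaussian quantization problem in at most $G-1$ dimensions, by the theorem of Tarpey, Li and Flury (1995).

## Supplementary Materials

Constants $c,C>0$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

### S1. Proof of Proposition 1

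Scale so that $\|H\|=1$. Let $S_g$ be the cells of $f$, with probabilities $w_g>0$ and means $\mu_g=\mathbb E(Z\mid Z\in S_g)$. For $g\ne l$, put $\Delta_{gl}=\mu_g-\mu_l$ and $w_{gl}=w_gw_l/(w_g+w_l)$. The centers $H^{1/2}\mu_g$ are distinct. So, up to a null set, $S_g$ is an intersection of $G-1$ half-spaces with unit normals $\nu_{gl}=H\Delta_{gl}/\|H\Delta_{gl}\|$.

*Merging and splitting.* Merging $S_g$ and $S_l$ decreases $V_f$ by $w_{gl}\Delta_{gl}\Delta_{gl}^\top$. In particular, $w_{gl}\|\Delta_{gl}\|^2\le1$.

The merged partition has a cell of probability at least $1/G$. Let $e$ be a leading unit eigenvector of $H$, so that $H\succeq ee^\top$. Conditionally on that cell, $e^\top Z$ has density at most $G/2$. Its mean absolute deviation from its median is therefore at least $1/(2G)$. Splitting the cell at this median gives two halves whose means of $e^\top Z$ differ by at least $1/G$. The split increases $\langle H,V\rangle$ by at least $c_0=1/(4G^3)$. Optimality of $f$ now yields
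$$
w_{gl}\,\Delta_{gl}^\top H\Delta_{gl}\ge c_0 . \tag{S1}
$$

*Normals.* Writing $\Delta=\Delta_{gl}$, we obtain $\Delta^\top H\Delta\ge c_0\|\Delta\|^2$. Hence
$$
\|H\Delta\|^2\ge(\Delta^\top H\Delta)^2/\|\Delta\|^2\ge c_0\Delta^\top H\Delta .
$$
By the Cauchy–Schwarz inequality,
$$
(u^\top\nu_{gl})^2\le u^\top Hu/c_0\qquad\text{for all }u. \tag{S2}
$$

*Cell probabilities.* For unit $u$, we have $w_g(u^\top\mu_g)^2\le\mathbb E\{(u^\top Z)^21_{S_g}(Z)\}\le(3w_g)^{1/2}$. Let $S_l$ be a cell of largest probability. Then $\|\mu_l\|^2\le1/w_l\le G$, because $V_f\preceq I$. For $g\ne l$, (S1) gives
$$
c_0\le w_g\|\mu_g-\mu_l\|^2\le2(3w_g)^{1/2}+2Gw_g .
$$
Thus every $w_g$ is bounded below by a constant depending only on $G$.

*Conclusion.* The derivative of $\mathbb P(Z+tu\in S_g)$ at $t=0$ is $w_gu^\top\mu_g$. The probability that a given bounding hyperplane separates $Z$ from $Z+tu$ is at most $|t|\,|u^\top\nu_{gl}|$. Therefore $|w_gu^\top\mu_g|\le\sum_{l\ne g}|u^\top\nu_{gl}|$. Together with (S2), this gives
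$$
u^\top V_fu=\sum_gw_g^{-1}(w_gu^\top\mu_g)^2\le C_G\,u^\top Hu. \qquad\square
$$

### S2. Proof of Theorem 1

Condition (A2) gives $N/\kappa\preceq M\preceq N$. The loss is then at most one, so we may assume $d\le n$. Put
$$
\eta=\|\widehat N-N\|,\qquad \xi=\|T(\widetilde M-M)T\|,
$$
with $\xi=0$ if $\widehat N=0$. The theorem follows from the next two lemmas.

**Lemma S1.** *For every data set, $\mathcal E(\widehat f;M)\le C(\eta+\xi)$.*

*Proof.* If $\|\widehat N\|\le2\eta$, then $\|M\|\le3\eta$, and every rule has loss at most $3G\eta$. Otherwise, let $P$ project onto the eigenvectors of $\widehat N$ with eigenvalues above $2\eta$. Put $Q=I-P$ and $M_0=PMP$. Then
$$
\frac1{2\kappa}P\widehat NP\preceq M_0\preceq\frac32P\widehat NP,\qquad\|QMQ\|\le3\eta. \tag{S3}
$$
The matrices $M$ and $M_0$ have the same nonzero eigenvalues as $\Theta\Theta^\top$ and $\Theta P\Theta^\top$, respectively. The latter two differ by $\Theta Q\Theta^\top$, whose norm is $\|QMQ\|$. Weyl's inequality and (2.2) give
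$$
h(M)\le h(M_0)+3G\eta. \tag{S4}
$$

By (S3), $M_1=M_0+Q\widehat NQ$ is feasible in Step 4. Also,
$$
\|T\|=1,\qquad\|QT\|\le(2\eta/\widehat\lambda)^{1/2},\qquad\|PMQ\|\le(9\widehat\lambda\eta/2)^{1/2}.
$$
So $\|TPMQT\|\le3\eta$. Since $\|QMQ-Q\widehat NQ\|\le3\eta$, it follows that $\|T(M-M_1)T\|\le9\eta$. The definition of $\widehat M$ then implies
$$
\|T(\widehat M-M)T\|\le9\eta+2\xi. \tag{S5}
$$

Let $f_0$ be $M_0$-optimal. Proposition 1 implies $V_{f_0}=PV_{f_0}P$, so $\langle M,V_{f_0}\rangle=h(M_0)$. Combined with (S3) and the constraint in Step 4, it also shows that $V_{f_0}$ and $V_{\widehat f}$ are both at most $4\kappa C_GT^2$. Each can therefore be written as $TST$, where $0\preceq S\preceq4\kappa C_GI$ and $\operatorname{rank}S<G$. Using (S4) and the optimality of $\widehat f$ for $\widehat M$,
$$
\mathcal E(\widehat f;M)\le3G\eta+\langle M-\widehat M,\,V_{f_0}-V_{\widehat f}\rangle\le3G\eta+C\|T(M-\widehat M)T\|.
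$$
Apply (S5). $\square$

**Lemma S2.** *If $d\le n$, then $\mathbb E\eta\le Cr$ and $\mathbb E\xi\le C(r+\rho)$.*

*Proof.* Write $\|\cdot\|_{L_t}$ for the moment norm. Given $Z$, the response is sub-Gaussian with norm at most $C(1+\|BZ\|)$. Since $\|B\|_F\le1$, we have $\mathbb EY^8\le C$.

We use two standard facts. First, suppose that $|U|\le\tau$, $\mathbb EU^4\le C$, and $\|\zeta\|_{L_t}\le Ct$ for all $t\ge1$. Whatever the dependence between $U$ and $\zeta$, the Cauchy–Schwarz inequality gives $\mathbb E|U\zeta|^j\le j!\,C^j\tau^{j-2}$ for $j\ge2$. By Bernstein's inequality, the centered average of $n_0$ independent copies of $U\zeta$ has $L_t$ norm at most
$$
C\{(t/n)^{1/2}+\tau t/n\}\le C(t/n)^{1/2},\qquad 2\le t\le2d. \tag{S6}
$$
Second, the maximum of at most $e^{Ct}$ variables has $L_t$ norm at most $e^C$ times their largest $L_t$ norm. We apply this to $1/4$-nets of unit spheres. Such nets have at most $9^k$ points in dimension $k$, and they determine operator norms up to a factor of two.

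*The bound for $\eta$.* For unit $u$, (3.1) gives
$$
|u^\top(\mathbb E\widetilde N-N)u|\le\tau^{-1}\mathbb E\{Y^4|(u^\top Z)^2-1|\}\le Cr.
$$
The nets for all coordinate subspaces of dimension $\min(2s,q)$ have at most $e^{Cd}$ points in total. Taking $U=\min(Y^2,\tau)$ and $t=2d$ in (S6) gives $\mathbb E\|\widetilde N-N\|_{(2s)}\le Cr$. Since $N$ is feasible in Step 1 and $\widehat N-N$ has at most $2s$ nonzero rows, $\eta\le2\|\widetilde N-N\|_{(2s)}$.

*The bias in $\xi$.* Condition on the subsample $I_0$, and suppose $\widehat N\ne0$. Then $\widehat k\le s$ and $\widehat\lambda\le2/\widehat k$. Since $a_j\ge\bar a\ge a_{p+1-j}$ for $j\le p/2$,
$$
\|D\|\le1,\qquad\|D\|_F^2\le\widehat m\,\omega(\widehat m)^2,\qquad\|A-\bar aI-D\|\le\gamma_{\widehat m+1}\le\omega(\widehat m). \tag{S7}
$$
Let $\bar B=\mathbb E\widehat B_1$. The entries of $WZ^\top$ are orthonormal in $L_2$, so (3.1) and Bessel's inequality give $\|\bar B-B\|_F\le\|Y-[Y]_\tau\|_{L_2}\le Cr$. With $F=\widehat B_1^\top D\widehat B_2-\bar B^\top D\bar B$, we have
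$$
\widetilde M-M=\bar a(\widehat N-N)-B^\top(A-\bar aI-D)B+(\bar B^\top D\bar B-B^\top DB)+F.
$$
The second term has norm at most $\omega(\widehat m)(\widehat\lambda+\eta)\le2\rho+\eta$. Hence
$$
\xi\le2\eta+2\rho+Cr+\|TFT\|. \tag{S8}
$$

*The fluctuation in $\xi$.* Put $\Xi_l=\widehat B_l-\bar B$. Fix unit vectors $x,y\in\mathbb R^q$ and $2\le t\le2d$. For any fixed $u\in\mathbb R^p$, (S6) yields
$$
\|u^\top\Xi_lx\|_{L_t}\le C\|u\|(t/n)^{1/2}. \tag{S9}
$$
We next use Gaussian averaging, in the manner of Hsu, Kakade and Zhang (2012). For an independent $g\sim\mathcal N(0,I_p)$, conditioning first on $\Xi_2$ and then on $g$ gives
$$
ct^{1/2}\big\|\,\|D\Xi_2y\|\,\big\|_{L_t}\le\|g^\top D\Xi_2y\|_{L_t}\le C(t/n)^{1/2}\big\|\,\|Dg\|\,\big\|_{L_t}.
$$
Gaussian concentration bounds the last moment norm by $\|D\|_F+Ct^{1/2}$. Since $t\le 2n$, the $L_t$ norm of $\|D\Xi_2y\|$ is at most $C(1+n^{-1/2}\|D\|_F)$. Now
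$$
F=\Xi_1^\top D\bar B+\bar B^\top D\Xi_2+\Xi_1^\top D\Xi_2 .
$$
Applying (S9) to each term, conditionally on $\Xi_2$ for the last one, we get
$$
\|x^\top Fy\|_{L_t}\le Ct^{1/2}\phi,\qquad \phi=n^{-1/2}+\|D\|_F/n .
$$

For $l\ge0$, let $P_l$ be the spectral projector of $T^2$ for the interval $(2^{-l-1},2^{-l}]$, and let $k_l\le s$ be its rank. For two nonzero projectors, the net bound with $t=k_l+k_{l'}$ gives $\mathbb E\|P_lFP_{l'}\|^2\le C(k_l+k_{l'})\phi^2$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Since $\sum_l2^{-l}k_l\le2\widehat k$,
$$
\mathbb E\|TFT\|^2\le C\phi^2\sum_{l,l'}2^{-l-l'}(k_l+k_{l'})\le C\widehat k\phi^2 .
$$
Finally, (S7) and $\widehat m\le n^2/\widehat k^3+1$ give
$$
\widehat k^{1/2}\phi\le r+\omega(\widehat m)/\widehat k+\widehat k^{1/2}/n\le2r+\rho .
$$
Substitute into (S8) and average over $I_0$. $\square$

### S3. A family of priors

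Assume (B1). We set $\theta=0$ and rotate $X$ so that $A=\operatorname{diag}(a_1,\ldots,a_p)$. The rotation changes neither $M$ nor $N$, nor the set of nonzero columns of $\Theta$.

Take integers $G\le s'\le q'\le q$, and put $d'=s'\log(eq'/s')$ and $b=\lfloor q'/s'\rfloor$. Let $\Pi$ project onto the first $q'$ coordinates, and fix $s'$ disjoint blocks of $b$ coordinates among them. Draw a unit vector $v$ by independently choosing one uniform coordinate in each block and giving it the value $\pm s'^{-1/2}$, with a fair sign. Given $v$, draw the rows of $B$ independently as
$$
B_{j\cdot}\sim\mathcal N(0,\ \Gamma_j+w_jJ_v). \tag{S10}
$$
Here $\Gamma_j\succeq0$ and $w_j\in\mathbb R$ do not depend on $v$. The matrix $J_v$ is symmetric with nuclear norm at most one, and the covariances in (S10) are required to be positive semidefinite.

**Lemma S3.** *There are $c_1,c_2>0$, depending only on $G$, with the following property. Suppose that*
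$$
n^2\|w\|^2+n\Big(\sum_jw_j\Big)^2\le c_1d'. \tag{S11}
$$
*(i) For every data-dependent $H\succeq0$ with $\operatorname{tr}H\le1$, the probability that $v^\top Hv<2/(2G-1)$ is at least $c_2$.*

*(ii) For every data-dependent rule $\widetilde f$, with probability at least $c_2$,*
$$
\mathcal E(\widetilde f;\ \mu\Pi+\delta vv^\top)\ge\delta/(4G^2)\qquad\text{for all }\mu,\delta\ge0 .
$$

*Proof.* (i) We use a Fano-type argument. Let $\mathbb P$ be the joint law of $v$ and the data, and let $\mathbb Q$ be the corresponding law with $w=0$. Under $\mathbb Q$, the vector $v$ is independent of the data.

Given $v$ and the predictors, the responses are centered Gaussian under both laws. Their covariances $\Omega_1,\Omega_0\succeq I_n$ satisfy
$$
(\Omega_1-\Omega_0)_{il}=\{W_i^\top\operatorname{diag}(w)W_l\}\,(Z_i^\top J_vZ_l).
$$
The sum of the two Kullback–Leibler divergences between these Gaussian laws is
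$$
\tfrac12\operatorname{tr}\{\Omega_0^{-1}(\Omega_1-\Omega_0)\Omega_1^{-1}(\Omega_1-\Omega_0)\}\le\tfrac12\|\Omega_1-\Omega_0\|_F^2 .
$$
Also, $\mathbb E(Z_i^\top J_vZ_l)^2$ is at most $1$ for $i\ne l$ and at most $3$ for $i=l$. Therefore
$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\le\tfrac12n(n-1)\|w\|^2+\tfrac32n\Big\{\Big(\sum_jw_j\Big)^2+2\|w\|^2\Big\}\le3c_1d'. \tag{S12}
$$

Let $\mathcal A=\{v^\top Hv\ge2/(2G-1)\}$. We bound $\mathbb Q(\mathcal A)$ in two ways. Since $\mathbb E(vv^\top)\preceq I/G$, Markov's inequality gives $\mathbb Q(\mathcal A)\le1-1/(2G)$.

For the second bound, let $\ell=\log(eb)$, so that $s'\ell\ge d'/2$. For every real $x$,
$$
1+(\cosh x-1)/b\le\exp(2x^2/\ell).
$$
For $|x|\ge\ell/2$, this follows from $\cosh x\le e^{|x|}$. For $|x|<\ell/2$, it follows from $\cosh x-1\le x^2(eb)^{1/2}/2$ and $\ell\le2b^{1/2}$. Apply it to each block, using $\sum_i(\cosh x_i-1)\le\cosh\|x\|-1$. For every unit $u$ and real $t$, this gives $\mathbb E\exp(tu^\top v)\le\exp(4t^2/d')$.

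Averaging over $t\sim\mathcal N(0,d'/16)$ yields $\mathbb E\exp\{d'(u^\top v)^2/32\}\le\sqrt2$. By convexity, $\mathbb E_{\mathbb Q}\exp(d'v^\top Hv/32)\le\sqrt2$, so $\mathbb Q(\mathcal A)\le\sqrt2e^{-d'/(32G)}$. Using this bound when $d'\ge32G$, and the first bound otherwise, we obtain
$$
\mathbb Q(\mathcal A)\le e^{-c_3d'},\qquad c_3=1/(64G^2).
$$

Take $c_1=c_3/16$, and choose $c_2\in(0,1/2]$ with binary entropy at most $c_3/4$. If $\mathbb P(\mathcal A)>1-c_2$, the data-processing inequality gives
$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\ge c_3d'/2-c_3/4\ge c_3d'/4,
$$
which contradicts (S12).

(ii) Put $h_0=h(\Pi)$. Splitting at the sign of the first coordinate shows that $h_0\ge2/\pi$. For a $\Pi$-optimal rule $f$, the matrix $\Pi V_f\Pi$ has trace $h_0$ and rank at most $G-1$. Rotate this rule within the range of $\Pi$ so that $v$ becomes a leading eigenvector of that matrix. This shows that
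$$
h(\mu\Pi+\delta vv^\top)\ge\mu h_0+\delta h_0/(G-1).
$$
Now apply (i) to $H=\Pi V_{\widetilde f}\Pi/h_0$, whose trace is at most one. On the resulting event,
$$
\mathcal E(\widetilde f;\mu\Pi+\delta vv^\top)\ge\delta h_0\Big(\frac1{G-1}-\frac2{2G-1}\Big)\ge\frac\delta{4G^2}.\qquad\square
$$

Every prior used below has at most $s$ nonzero columns. The maximum risk over $\mathcal F_s$ is therefore at least the prior expectation of the loss times $1\{\operatorname{tr}N\le1\}$.

### S4. Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, let $\beta>0$ be a sufficiently small constant depending on $G$.

*The term $\min(1,r)$.* In (S10), take
$$
(s',q')=(s,q),\qquad\Gamma_j=0,\qquad J_v=vv^\top,\qquad w_j=\delta/p,\qquad\delta=\beta\min(1,r).
$$
Since $p\ge n$, the left side of (S11) is at most $2n\delta^2\le2\beta^2d$.

We have $N=\delta\chi vv^\top$ with $\chi\sim\chi_p^2/p$, and $M=\delta'vv^\top$ with $\delta'\ge\delta\chi/\kappa$. Markov's inequality gives $\mathbb P(\operatorname{tr}N>1)\le\beta$. The Chernoff bound gives $\mathbb P(\chi\le t)\le(et)^{1/2}$ for $0<t<1$. Choose $\beta$ and $t$ so that both probabilities are at most $c_2/4$. By Lemma S3(ii) with $\mu=0$, there is probability at least $c_2/2$ that $\operatorname{tr}N\le1$ and the loss is at least $t\delta/(4\kappa G^2)$. The minimax risk is thus at least $c\min(1,r)$.

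*The term $\rho$.* It remains to treat $r\le1$ and $\rho\ge Lr$, where $L\ge1$ is a large constant chosen below. Let $k_0$ attain the maximum in (4.1). Put $m=\lceil n^2/k_0^3\rceil$ and $k=\max(k_0,G)\le s$. Take $s'=q'=k$, so that $d'=k$. Set
$$
w_j=-w_{p+1-j}=\frac{\beta\gamma_j}{k_0m\,\omega(m)}\qquad\text{for } j\le\min(m,p/2),
$$
with all other $w_j$ equal to zero. Let $\Gamma_j=|w_j|\Pi$ and $J_v=vv^\top$. The covariances in (S10) are then positive semidefinite. Using $\omega(m)=k_0\rho$, we find
$$
\sum_jw_j=0,\qquad\|w\|^2\le\frac{2\beta^2k_0}{n^2},\qquad\sum_j|w_j|\le\frac{2\beta}{k_0},\qquad\max_j|w_j|\le\frac{\beta k_0}{n^2\rho},\qquad\sum_ja_jw_j=\beta\rho .
$$
So (S11) holds for small $\beta$, and $\mathbb E\operatorname{tr}N=k\sum_j|w_j|\le2G\beta$. Moreover,
$$
\bar M:=\mathbb E(M\mid v)=\mu\Pi+\beta\rho\,vv^\top,\qquad\mu=\sum_ja_j|w_j|.
$$

For a unit vector $u$ in the range of $\Pi$, and conditionally on $v$, the variable $u^\top Mu$ is a sum of independent $\chi_1^2$ variables with weights at most $2|w_j|$. Bernstein's inequality and a net of at most $9^k$ points give
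$$
\mathbb E\|M-\bar M\|\le C\big(k^{1/2}\|w\|+k\max_j|w_j|\big)\le C\beta\Big(\frac kn+\frac{k^2}{n^2\rho}\Big)\le\frac{C\beta\rho}L .
$$
The last step uses $k/n\le r^2\le r\le\rho/L$.

Choose $\beta$ so that $\mathbb P(\operatorname{tr}N>1)\le c_2/4$. Then choose $L$ so that $2G\|M-\bar M\|>\beta\rho/(8G^2)$ has probability at most $c_2/4$. By Lemma S3(ii) and (2.2), there is probability at least $c_2/2$ that $\operatorname{tr}N\le1$ and
$$
\mathcal E(\widetilde f;M)\ge\mathcal E(\widetilde f;\bar M)-2G\|M-\bar M\|\ge\beta\rho/(8G^2).
$$
The minimax risk is thus at least $c\rho$. $\square$

### S5. Proof of Theorem 3

Let $k=\lceil n/p^{1/2}\rceil+1$ and $m=\lceil p/4\rceil$. Then $2\le k\le3n/p^{1/2}\le3p^{1/2}$ and $k+1\le s$. We use Lemma S3 with $G=2$ and $s'=q'=k$.

Let $e$ be the $(k+1)$th coordinate vector, and take $J_v=(ev^\top+ve^\top)/2$. For $j\le m$, set
$$
\Gamma_j=\Gamma_{p+1-j}=\frac\beta m\Big(ee^\top+\frac\Pi k\Big),\qquad w_j=-w_{p+1-j}=\frac{2\beta}{mk^{1/2}},
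$$
and set the other rows to zero. The row covariances are positive semidefinite, because they equal $\beta/m$ times
$$
(e\pm k^{-1/2}v)(e\pm k^{-1/2}v)^\top+(\Pi-vv^\top)/k .
$$
We have $\sum_jw_j=0$, $n^2\|w\|^2\le32\beta^2k$ and $\mathbb E\operatorname{tr}N=4\beta$. For a small absolute constant $\beta$, (S11) therefore holds and $\mathbb P(\operatorname{tr}N>1)\le c_2/4$.

Given $v$, the vector $\Pi Me$ has mean $\delta v$, where
$$
\delta=\frac{\beta}{mk^{1/2}}\sum_{j\le m}\gamma_j\ge\beta\gamma_0k^{-1/2}.
$$
By conditional independence of the rows,
$$
\mathbb E\|\Pi Me-\delta v\|^2\le\sum_j\mathbb E\|B_{j\cdot}\|^4\le24\beta^2/m\le C\delta^2p^{-1/2}.
$$
Since $p\ge n\ge n_1$, we can choose $n_1$ so that $\|\Pi Me-\delta v\|\le\delta/20$ with probability at least $1-c_2/4$.

Given an estimator $M'$, let $\widehat v$ be a unit vector whose span contains $\Pi M'e$. Lemma S3(i), applied to $H=\widehat v\widehat v^\top$, shows that $(v^\top\widehat v)^2<2/3$ with probability at least $c_2$. On that event, $\|\Pi M'e-\delta v\|\ge\delta/\sqrt3$. Hence there is probability at least $c_2/2$ that $\operatorname{tr}N\le1$ and
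$$
\|M'-M\|\ge\delta/2\ge c(p/n^2)^{1/4}.\qquad\square
$$

## References

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *The Annals of Statistics*, 46(1):60–89.

Cao, S., Liang, P., and Valiant, G. (2023). One-sided matrix completion from two observations per row. arXiv:2306.04049.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101(2):269–284.

Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity*, 6(3):290–323.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer, Berlin.

Hsu, D., Kakade, S. M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6.

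Jiang, F., Tian, L., Kang, J., and Li, L. (2023). High-dimensional subgroup regression analysis. *Statistica Sinica*, Preprint SS-2023-0075. doi:10.5705/ss.202023.0075.

Kim, K., Kim, J., and Kennedy, E. H. (2024). Causal K-means clustering. arXiv:2405.03083.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association*, 87(420):1025–1039.

Paré, G., Cook, N. R., Ridker, P. M., and Chasman, D. I. (2010). On the use of variance per genotype as a tool to identify quantitative trait interaction effects: a report from the Women's Genome Health Study. *PLoS Genetics*, 6(6):e1000981.

Tarpey, T., Li, L., and Flury, B. D. (1995). Principal points and self-consistent points of elliptical distributions. *The Annals of Statistics*, 23(1):103–112.

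Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24(4B):3683–3710.

Zhang, H. R., Zhang, Z., Nguyen, H. L., and Lan, G. (2026). One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
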